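# Minimum-Entropy Couplings of Autoregressive Models within ε Bits in Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Minimum-entropy couplings describe the simplest causal model behind a family of conditional distributions and the most efficient perfectly secure steganographic encoder. Existing approximation guarantees require a list of all outcomes, and only heuristics have been available for autoregressive models. We give a randomized approximation scheme that needs only next-token probabilities. For any number of models and any fixed $\varepsilon>0$, it constructs a coupling within $\varepsilon$ bits of the optimum in time polynomial in the sequence length. The marginals are always exact, and both joint and conditional sampling are efficient. The scheme is fully polynomial when one model has min-entropy at least $19\log(1/\varepsilon)+O(1)$. We also show that encoders without look-ahead can lose a number of bits linear in the sequence length.

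## 1 INTRODUCTION

A recurring task in causal inference and generative modeling is to choose a joint distribution when only its marginals are known. Given distributions $p_0,\dots,p_{m-1}$, the minimum-entropy coupling (MEC) problem asks for

$$\mathrm{OPT}(p)=\min\{H(Y_0,\dots,Y_{m-1}) : Y_i\sim p_i\text{ for every } i\}.$$

Its solution gives (i) the structural causal model with the least exogenous entropy (Kocaoglu et al., 2017); (ii) the perfectly secure steganographic encoder with the highest throughput (Schroeder de Witt et al., 2023); and (iii) a way to communicate through the actions of a prescribed policy (Sokota et al., 2022).

However, MEC is strongly NP-hard (Kovačević et al., 2015), so research has focused on additive approximation. Cicalese et al. (2019) obtained an error of $\lceil\log m\rceil$ bits, and Li (2021) obtained 2 bits. Compton et al. (2023) obtained about 1.22 bits, or 0.53 bits for $m=2$. Compton (2025) reached any fixed error $\varepsilon$ for fixed $m$, and a recent preprint (arXiv:2612.12535) treats the case where $m$ is part of the input. All of these algorithms read the distributions as lists. A language model that generates $n$ tokens has exponentially many outcomes, so they take time exponential in $n$.

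For such distributions, Sokota et al. (2022) and Schroeder de Witt et al. (2023) build a coupling one token at a time, and Sokota et al. (2024) extend this to two arbitrary autoregressive models. These methods preserve the marginals but are heuristics for the entropy. To our knowledge, no polynomial-time method was known to achieve even $o(n)$ error for general pairs of autoregressive models.

In this paper, we show that every fixed error $\varepsilon$ is achievable in polynomial time, for any number of autoregressive models (Table 1). The main step converts a model, through an efficiently invertible permutation of its random seed, into a short explicit histogram. We then couple histograms by linear programming (LP), in time polynomial in the logarithm of their support size. Finally, we apply the result to steganography and counterfactual generation.

**Table 1:** Approximation of MEC in time polynomial in the input description.

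| Research | Input | Marginals | Error (bits) |
|---|---|---|---|
| Cicalese et al. (2019) | List | Any $m$ | $\lceil\log m\rceil$ |
| Li (2021) | List | Any $m$ | 2 |
| Compton et al. (2023) | List | Any $m$ | $\approx1.22$ |
| Compton (2025) | List | Fixed $m$ | $\varepsilon$ |
| arXiv:2612.12535 | List | Any $m$ | $\varepsilon$ |
| Sokota et al. (2024) | Autoregressive | 2 | No guarantee |
| This paper | Autoregressive | Any $m$ | $\varepsilon$ |

## 2 MOTIVATING EXAMPLE

A small example shows what goes wrong when a coupling is built one token at a time.

**Models.** For $\theta\in\{0,1\}$, let $q_\theta$ generate $n\ge2$ bits as follows. The first bit is fair. If it equals $\theta$, the other bits are independent and fair, and we call the string *rare*. Otherwise, the other bits are zero. A message $Y_0$ follows $p_0=q_0$. An *encoder* receives $Y_0$ and must output a text $Y_1$ that follows $p_1=q_\theta$.

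The two models differ only by a relabeling, so $\mathrm{OPT}(p)=1+(n-1)/2$. An optimal encoder sends rare messages to rare texts, but the distribution of the first token does not reveal which branch is rare.

We say that an encoder has *no look-ahead* if it requests next-token probabilities of $p_1$ only at prefixes of its eventual output. This includes arithmetic coding, as well as methods that couple the message posterior with one next-token distribution at a time.

**Proposition 1.** *Every encoder with no look-ahead has $H(Y_0,Y_1)\ge \mathrm{OPT}(p)+(n-1)/4$ for one of the two values of $\theta$.*

A good encoder therefore has to match strings by their total probability. We show that it can do so to high accuracy with polynomially many queries.

## 3 NOTATIONS AND BACKGROUND

We write $[k]=\{0,\dots,k-1\}$ and count positions from zero. Logarithms are in base 2, $H_b$ is the binary entropy function, and $\varepsilon,\delta,\eta\in(0,1/2)$. Randomized algorithms may draw uniform integers from a given range.

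**Autoregressive Models.** Each $p_i$ is a distribution on strings in $[V]^n$.

**Assumption 1** (Next-Token Access). *For any $i$ and any prefix, one query returns the next-token distribution of $p_i$. Its entries are multiples of $2^{-B}$, where $B\ge1$.*

Our main result uses no other assumption. The following optional condition improves its running time. Here $c>0$ is an absolute constant fixed in the proof.

**Assumption 2** (One Diffuse Marginal). *At least one marginal gives every outcome probability at most $c\varepsilon^{19}$.*

**Arithmetic Coding.** Put $L=nB$ and $N=2^L$. List the strings lexicographically and give each string $y$ an interval $I_i(y)\subseteq[N]$ of $Np_i(y)$ consecutive integers. Let $Q_i(z)$ be the string whose interval contains $z$. Both $I_i(y)$ and $Q_i(z)$ can be computed with $n$ queries by descending the prefix tree (see Han and Hoshi, 1997).

For a seed $u\in\{0,1\}^\ell$ with $\ell\ge L$, let $\bar u\in[N]$ be the integer formed by its first $L$ bits. Throughout, $U$ is a uniform seed.

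**Histograms.** A *histogram* $P$ is a list of pairs of positive integers $(a,k)$, written in binary, with $\sum ak=N$. Each pair stands for $k$ atoms of probability $a/N$. The atoms occupy consecutive intervals of $[N]$, and $A_P(z)$ is the atom containing $z$. A short histogram can have exponentially many atoms.

## 4 REDUCTION OF AUTOREGRESSIVE MODELS TO HISTOGRAMS

We represent a coupling by permutations $\sigma_0,\dots,\sigma_{m-1}$ of $\{0,1\}^\ell$, setting

$$Y_i=Q_i\big(\overline{\sigma_i(U)}\big).\tag{1}$$

**Proposition 2.** *For any permutations, (1) is a coupling of $p_0,\dots,p_{m-1}$. Given $Y_i=y$, the seed is distributed as $\sigma_i^{-1}(u)$ for $u$ uniform on $\{u:\bar u\in I_i(y)\}$.*

Thus, permutations that are efficient in both directions provide exact joint and conditional sampling. The next theorem uses one such permutation to replace a model by a histogram.

**Theorem 1** (Reduction to a Histogram). *Let $p$ be one model satisfying Assumption 1, with decoder $Q$. In time $\mathrm{poly}(L,V,1/\eta,\log(1/\delta))$, a randomized algorithm constructs a histogram $P$ and a permutation $\Phi$ of $\{0,1\}^\ell$, for some $\ell\ge L$, with the following properties.*

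1. *For every outcome of the construction, $\Phi$ and $\Phi^{-1}$ can be evaluated deterministically, with queries, within the same time bound. No atom of $P$ has probability above $\max_y p(y)$.*
2. *With probability at least $1-\delta$, the variables $A=A_P(\bar U)$ and $Y=Q(\overline{\Phi(U)})$ satisfy $H(Y\mid A)\le\eta$ and $H(A\mid Y)\le\eta$.*

**Remark.** Arithmetic coding gives integer keys to the strings of nearly equal probability. We divide the possible keys into random blocks of polynomial size, most of which contain almost the same number of actual keys. A string can then be named by its block and its rank within that block. This avoids ranking it among exponentially many strings.

## 5 COUPLING HISTOGRAMS BY LINEAR PROGRAMMING

Consider histograms $P_0,\dots,P_{m-1}$. We call their atoms *bins* and their probabilities *sizes*. A coupling amounts to one collection of items that exactly fills the bins of each $P_i$.

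### 5.1 Problem Setup

**Classes.** Fix a power $\gamma\le1/16$ of $1/4$ and a threshold $\tau\in\{\gamma^{9j}:j\in[\gamma^{-1/2}]\}$. Let $s_g=(1+\gamma)^{-g}$, and let $G$ be the least integer with $s_G\le\gamma^9\tau/N$.

The *class* of $x\in(0,1]$ is the least $g\in\{0,\dots,G\}$ with $s_g\le x$, or $G$ if there is none. Thus $x<(1+\gamma)s_g$, and $x\ge s_g$ unless $g=G$. A class is *heavy* if $s_g>\tau$, *light* if $s_g\le\gamma^9\tau$, and *medium* otherwise.

**Groups.** In each $P_i$, the bins of all heavy classes form one group, denoted $*$. The bins of each other nonempty class $h$ form group $h$. Let $\beta_{ih}$ and $\mu_{ih}$ be the number and total size of the bins in group $h$.

A class–group pair $(g,h)$ is *allowed* if $h=*$ or $h\le g$. An allowed pair with $g$ light is *tight* if $h\ne *$ and $s_g\ge\gamma s_h$, and *loose* otherwise. Class $G$ is light. It is in no tight pair, because every bin has size at least $1/N$.

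**Guesses.** A *guess* consists of $\tau$ and an integer $k_g\ge0$ for each heavy class. We require that the collection containing $k_g$ items of size $s_g$, for all heavy $g$, can be packed into group $*$ of every $P_i$.

### 5.2 The Linear Program

**Constraints from the Marginals.** The variable $\nu_g\ge0$ represents the mass of class $g$. The variable $f_{igh}\ge0$ represents the part of it placed in group $h$ of $P_i$, and is zero unless $(g,h)$ is allowed. We impose

$$\sum_h f_{igh}=\nu_g,\qquad \sum_g f_{igh}=\mu_{ih}.\tag{2}$$

**Constraints from the Guess.** We impose

$$k_gs_g\le\nu_g\le(1+\gamma)k_gs_g\quad(g\text{ heavy}),\qquad \sum_{g\text{ medium}}\nu_g\le\sqrt\gamma.\tag{3}$$

**Constraints from Packing.** For each $i$ and each group $h\ne *$, form a graph on $\{0,\dots,C\}$, where $C=(1+\gamma)/\gamma^2$. It has unlabeled arcs $v\to v+1$. For each tight pair $(g,h)$, it also has arcs $v\to v+\lfloor s_g/(\gamma^2s_h)\rfloor$ labeled $g$.

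We add variables for a nonnegative flow of value $\beta_{ih}$ from $0$ to $C$. Writing $z_{igh}$ for the total flow on arcs labeled $g$, we impose

$$s_gz_{igh}\le f_{igh}\le(1+\gamma)s_gz_{igh}\qquad((g,h)\text{ tight}).\tag{4}$$

**Objective.** We minimize

$$\Lambda=\sum_g\nu_g\log(1/s_g)=\log(1+\gamma)\sum_g g\,\nu_g.\tag{5}$$

Apart from the constant factor in (5), the LP has rational coefficients. Solving it for every guess and rounding the best solution gives the following result.

**Theorem 2** (Coupling Histograms). *Suppose the histograms have total bit length $S$. In time $2^{\tilde O(\varepsilon^{-4})}\mathrm{poly}(S)$, a deterministic algorithm computes $\mathrm{OPT}(P)$ within $\varepsilon$ and constructs permutations $\Psi_i$ of $\{0,1\}^\ell$, for some $\ell\ge L$, such that*

$$H\Big(\big(A_{P_i}(\overline{\Psi_i(U)})\big)_{i\in[m]}\Big)\le\mathrm{OPT}(P)+\varepsilon.$$

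*Each $\Psi_i$ and $\Psi_i^{-1}$ can then be evaluated in time $\mathrm{poly}(S,1/\varepsilon)$. If Assumption 2 is promised, the construction also takes time $\mathrm{poly}(S,1/\varepsilon)$.*

## 6 COUPLING AUTOREGRESSIVE MODELS

Composing the two constructions gives our main theorem.

**Theorem 3** (Approximation Scheme). *Under Assumption 1, there is a bound $T=\mathrm{poly}(m,n,B,V,1/\varepsilon,\log(1/\delta))$ and a randomized algorithm with the following properties.*

1. *It makes at most $T$ queries, runs in time $2^{\tilde O(\varepsilon^{-4})}T$, and constructs a coupling of the form (1) and a number $\hat H$.*
2. *For every outcome of the construction, the marginals are exact. The coupling can be sampled exactly in time $T$, either jointly or given any one coordinate.*
3. *With probability at least $1-\delta$ over the construction,*
$$H(Y_0,\dots,Y_{m-1})\le\mathrm{OPT}(p)+\varepsilon\quad\text{and}\quad|\hat H-\mathrm{OPT}(p)|\le\varepsilon.$$

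*If Assumption 2 is promised, the construction takes time $T$.*

**Remark.** The error $\varepsilon$ is the total over all tokens and all models. The benchmark includes couplings that have no efficient description.

Two features of the theorem cannot be removed.

**Proposition 3.** *The following hold already for $m=2$.*

1. *A deterministic algorithm making at most $q$ queries has worst-case error at least $(n-\log(q+1))/2$ in estimating $\mathrm{OPT}(p)$.*
2. *Without Assumption 2, a running time of the form $T$ would imply $\mathrm{NP}\subseteq\mathrm{BPP}$.*

## 7 APPLICATIONS

### 7.1 Perfectly Secure Steganography

Let $p_0$ be the message distribution and $p_1$ the covertext distribution. An encoder is perfectly secure if its output has distribution exactly $p_1$ (Cachin, 1998). Following Schroeder de Witt et al. (2023), we measure throughput by $I(Y_0;Y_1)$.

**Corollary 1.** *The construction of Theorem 3 gives an encoder and a decoder that run in time $T$. The encoder is always perfectly secure, even if the construction is public. With probability at least $1-\delta$, the following also hold.*

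1. *Its throughput is within $\varepsilon$ bits of the maximum over all perfectly secure encoders.*
2. *If some perfectly secure encoder permits error-free decoding, then our decoder errs with probability at most $\varepsilon$.*

### 7.2 Counterfactual Generation

Let $X\in[m]$ be a prompt, and let $p_x$ be the distribution of the response under $do(X=x)$. Kocaoglu et al. (2017) showed that $\mathrm{OPT}(p)$ is the least value of $H(E)$ over all models $Y=f(X,E)$, with $E$ independent of $X$, that induce these distributions.

Taking $E=(Y_0,\dots,Y_{m-1})$ and $f(x,E)=Y_x$ in Theorem 3 gives such a model within $\varepsilon$ bits of the minimum. Given an observed prompt and response, its counterfactual responses to all other prompts can be sampled exactly in time $T$.

## 8 CONCLUSION

Next-token access suffices to approximate MEC to any fixed additive error in polynomial time, with exact marginals and efficient conditional sampling.

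The result is theoretical. Its polynomials are large, and we have not optimized the dependence on $\varepsilon$. We also do not give a way to evaluate the probability of a specified tuple under the coupling. Finding the least amount of look-ahead needed for constant error remains open.

## References

- Black, J. and Rogaway, P. (2002). Ciphers with arbitrary finite domains. *CT-RSA*.
- Cachin, C. (1998). An information-theoretic model for steganography. *Information Hiding*.
- Cicalese, F., Gargano, L., and Vaccaro, U. (2019). Minimum-entropy couplings and their applications. *IEEE Trans. Inf. Theory*.
- Compton, S. (2025). Efficient ε-approximate minimum-entropy couplings. arXiv:2509.19598.
- Compton, S., Katz, D., Qi, B., Greenewald, K., and Kocaoglu, M. (2023). Minimum-entropy coupling approximation guarantees beyond the majorization barrier. *AISTATS*.
- Fernandez de la Vega, W. and Lueker, G. (1981). Bin packing can be solved within 1+ε in linear time. *Combinatorica*.
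- Garey, M. and Johnson, D. (1979). *Computers and Intractability*. Freeman.
- Goldberg, A. and Sipser, M. (1991). Compression and ranking. *SIAM J. Comput.*
- Han, T. S. and Hoshi, M. (1997). Interval algorithm for random number generation. *IEEE Trans. Inf. Theory*.
- Hochbaum, D. and Shmoys, D. (1987). Using dual approximation algorithms for scheduling problems. *J. ACM*.
- Knuth, D. and Yao, A. (1976). The complexity of nonuniform random number generation. In *Algorithms and Complexity*.
- Kocaoglu, M., Dimakis, A., Vishwanath, S., and Hassibi, B. (2017). Entropic causal inference. *AAAI*.
- Kovačević, M., Stanojević, I., and Šenk, V. (2015). On the entropy of couplings. *Information and Computation*.
- Li, C. T. (2021). Efficient approximate minimum entropy coupling of multiple probability distributions. *IEEE Trans. Inf. Theory*.
- Schroeder de Witt, C., Sokota, S., Kolter, J. Z., Foerster, J., and Strohmeier, M. (2023). Perfectly secure steganography using minimum entropy coupling. *ICLR*.
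- Shkel, Y. and Yadav, A. (2023). Information spectrum converse for minimum entropy couplings and functional representations. *ISIT*.
- Sokota, S. et al. (2022). Communicating via Markov decision processes. *ICML*.
- Sokota, S. et al. (2024). Computing low-entropy couplings for large-support distributions. *UAI*.
- *The Approximation Complexity of Minimum-Entropy and Concave-Cost Couplings* (2026). arXiv:2612.12535.
- Trevisan, L., Vadhan, S., and Zuckerman, D. (2005). Compression of samplable sources. *Computational Complexity*.
- Valério de Carvalho, J. M. (1999). Exact solution of bin-packing problems using column generation and branch-and-bound. *Ann. Oper. Res.*
- Vidyasagar, M. (2012). A metric between probability distributions on finite sets of different cardinalities and applications to order reduction. *IEEE Trans. Autom. Control*.

# Appendix

## A TECHNIQUES FROM PREVIOUS WORKS

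**(Theorem 1.)** Naming the elements of a set through a membership test and hashing goes back to Goldberg and Sipser (1991) and Trevisan et al. (2005). Here almost all names must also be used, which is why we balance the blocks. Lemma 1 is a variant of cycle walking (Black and Rogaway, 2002), with a counter that bounds the length of the walk.

**(Theorem 2.)** Rounding sizes, enumerating large items, discarding a band of medium items, and inserting small items greedily are standard in packing and scheduling. See, for example, Fernandez de la Vega and Lueker (1981) and Hochbaum and Shmoys (1987). Compton (2025) brought size rounding to MEC, and that paper and arXiv:2612.12535 are the closest work on explicit lists. Our flow constraints are the arc-flow formulation of Valério de Carvalho (1999).

Lemma 4 uses binary splitting, as in Knuth and Yao (1976) and the related geometric splitting of Li (2021). Its analysis follows the profile viewpoint of Compton et al. (2023) and Shkel and Yadav (2023).

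**(Theorem 3 and Proposition 3.)** Lemma 5 is a continuity property for the entropy distance studied by Vidyasagar (2012) and Kovačević et al. (2015). Proposition 3(2) quantifies the 3-Partition reduction in the latter paper.

## B PROOFS

### B.1 Proofs of Propositions 1 and 2

*Proof of Proposition 1.* Until the encoder queries $p_1$ at a nonempty prefix, its answers do not depend on $\theta$. The first such query, or the output if there is no such query, fixes the first bit of $Y_1$. Hence the joint law of the first bits of $Y_0$ and $Y_1$ does not depend on $\theta$.

For one value of $\theta$, the probability that exactly one string is rare is therefore at least $1/2$. Each string is rare with probability $1/2$, so at least one is rare with probability at least $3/4$. A pair has probability at most $1/2$, and at most $2^{-n}$ if either string is rare. Thus $H(Y_0,Y_1)\ge1+3(n-1)/4$. ∎

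*Proof of Proposition 2.* The variable $\sigma_i(U)$ is uniform. The event $Y_i=y$ says that it lies in $\{u:\bar u\in I_i(y)\}$, a set of measure $p_i(y)$. Conditioned on this event, it is uniform on that set. ∎

### B.2 Proof of Theorem 1

We first show how to complete a partial injection.

**Lemma 1.** *Let $\varphi:\mathcal D\to[N]$ be injective, where $\mathcal D\subseteq[N]$. There is a permutation $\Phi$ of $[N]\times[K]$ such that $\Phi(z,t)=(\varphi(z),t+1)$ whenever $z\in\mathcal D$ and $t<K-1$. Both $\Phi$ and $\Phi^{-1}$ use $O(K)$ calls to procedures that evaluate $\varphi$ or $\varphi^{-1}$, or report that the value is undefined.*

*Proof.* Draw the arc $(z,t)\to(\varphi(z),t+1)$ whenever $z\in\mathcal D$ and $t<K-1$. All in-degrees and out-degrees are at most one, and the second coordinate increases along arcs. The graph is therefore a disjoint union of paths, each with between one and $K$ vertices. Map the last vertex of each path to its first vertex. This defines a permutation, and either direction can be evaluated by traversing at most one path. ∎

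*Proof of Theorem 1.* Let $K\ge8$ be the least power of two such that $\rho=1/K$ satisfies

$$H_b(3\rho)+3\rho L\le\eta.\tag{6}$$

Then $K=\mathrm{poly}(L/\eta)$.

**Levels and keys.** Set $a_0=1$ and $a_{j+1}=\lceil(1+\rho)a_j\rceil$. The number $J$ of terms not exceeding $N$ is at most $KL+1$. A string $y$ has *level* $j$ if $a_j\le Np(y)<a_{j+1}$. Since $Np(y)$ is an integer, it then satisfies

$$(1-\rho)Np(y)\le a_j\le Np(y).\tag{7}$$

Its *key* is the least integer $z$ with $za_j\in I(y)$. A key exists because $|I(y)|\ge a_j$, and distinct strings of one level have distinct keys. To test whether $z$ is a key of level $j$, check that $za_j<N$, compute $y=Q(za_j)$, and inspect $I(y)$.

**Blocks.** Put

$$b=\lceil8J^2\rho^{-2}\ln(2J/\delta)\rceil,\qquad M_j=\lceil N/(a_jb)\rceil.$$

Every key of level $j$ belongs to $[bM_j]$. Draw independent uniform shifts $\xi_{jt}\in[M_j]$ for $t\in[b]$. For $v\in[M_j]$, define block $v$ as

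$$\{\,tM_j+((v+\xi_{jt})\bmod M_j):t\in[b]\,\}.$$

These blocks partition $[bM_j]$. The block containing $z$ is $(z-\xi_{jt})\bmod M_j$, where $t=\lfloor z/M_j\rfloor$. Let $c_j(v)$ be the number of keys in block $v$. They can be listed with $b$ tests.

For fixed $v$, the difference $c_j(v)-c_j(0)$ is a sum of $b$ independent variables in $\{-1,0,1\}$, one for each $t$. Each has mean zero, because the two tested points are both uniform on $tM_j+[M_j]$. Hoeffding's lemma gives, for $\lambda>0$,

$$\mathbb E\,e^{\lambda|c_j(v)-c_j(0)|}\le2e^{\lambda^2b/2}.$$

By convexity, the same bound holds for the average $D_j=M_j^{-1}\sum_v|c_j(v)-c_j(0)|$. Hence

$$\mathbb P\big(D_j>\rho b/(2J)\big)\le2e^{-\rho^2b/(8J^2)}\le\delta/J.$$

If $M_j=1$, then $D_j=0$. Otherwise, $a_jM_j\le2N/b$. With probability at least $1-\delta$, we therefore have

$$\Delta:=\sum_j a_j\sum_v|c_j(v)-c_j(0)|\le\rho N.\tag{8}$$

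**The histogram.** Consider the labels $(j,v,r)$ with $v\in[M_j]$ and $r\in[c_j(0)]$. In lexicographic order and starting from zero, give each label $a_j$ consecutive integers. The total number of integers used is $W=\sum_ja_jM_jc_j(0)$.

If $W>N$, discard the integers outside $[N]$. At most one surviving label is shortened. If $W<N$, make each remaining integer an atom of its own. The result is a histogram $P$ with at most $J+1$ pairs. A level contributes atoms only if it contains a string, so no atom has probability above $\max_y p(y)$. Constructing $P$ requires only the $J$ counts $c_j(0)$.

**The injection.** If $r<c_j(v)$, match label $(j,v,r)$ to the string $y$ whose key has rank $r$ in block $v$. This matching is one-to-one. Let $\varphi$ send the integer at position $o$ of the label, if it was not discarded, to position $o$ of $I(y)$. This is an injection on some set $\mathcal D\subseteq[N]$.

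Evaluating $\varphi$ requires listing one block. To invert it at a given integer, compute the string $y$, the position $o$ in $I(y)$, the level $j$, the block $v$, and the rank $r$. A preimage exists exactly when $o<a_j$, $r<c_j(0)$, and position $o$ of that label was not discarded. Both directions take polynomial time for every choice of shifts.

To bound $|\mathcal D|$, write $\Delta=\Delta^++\Delta^-$, where $\Delta^+$ collects the terms with $c_j(0)>c_j(v)$. By (7), the number $W^*=\sum_ja_j\sum_vc_j(v)$ lies between $(1-\rho)N$ and $N$. Before discarding, the matched labels contain $W^*-\Delta^-$ integers. Since $W=W^*+\Delta^+-\Delta^-$, at most $\Delta^+$ integers are discarded. Under (8),

$$|\mathcal D|\ge W^*-\Delta\ge(1-2\rho)N.$$

**The permutation.** Apply Lemma 1, identifying $[N]\times[K]$ with $\{0,1\}^{L+\log K}$. This proves the first assertion.

Under (8), a uniform seed $(z,t)$ has $z\in\mathcal D$ and $t<K-1$ with probability at least $1-3\rho$. On that event, $A$ and $Y$ are matched to each other. Each variable can thus be predicted from the other with error probability at most $3\rho$, and each takes at most $2^L$ values. Fano's inequality and (6) prove the second assertion. ∎

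### B.3 Proof of Theorem 2

We use three lemmas. All implicit constants in them are absolute.

**Lemma 2.** *For some guess, the LP has a feasible solution with $\Lambda\le\mathrm{OPT}(P)+\log(1+\gamma)$. If all bins of some $P_i$ have size at most $\gamma^9$, this holds for the unique guess with $\tau=1$.*

*Proof.* Fix an optimal coupling. The medium classes for the $\gamma^{-1/2}$ possible thresholds are disjoint. For some $\tau$, the coupling's atoms in medium classes therefore have total mass at most $\sqrt\gamma$. Under the additional hypothesis, every atom has size at most $\gamma^9$, so $\tau=1$ works. In that case there are no heavy classes.

Let $\nu_g$ be the mass of the atoms in class $g$. Let $f_{igh}$ be the mass of those whose $i$th coordinate lies in group $h$. An atom is no larger than any of its bins, so only allowed pairs occur, and (2) holds.

For heavy $g$, let $k_g$ count the atoms in class $g$. These atoms have size at least $s_g$ and lie in group $*$. They define a guess and satisfy (3).

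Consider a bin in a group $h\ne *$. Its atoms in tight pairs correspond to arcs of total length at most $(1+\gamma)s_h/(\gamma^2s_h)=C$. Adding unlabeled arcs gives a path from $0$ to $C$. The sum of these paths over all bins is a flow of value $\beta_{ih}$. Its label totals count the corresponding atoms, so (4) holds.

Finally, an atom of size $x$ in class $g$ has $\log(1/s_g)\le\log(1/x)+\log(1+\gamma)$. Averaging over the coupling bounds $\Lambda$. ∎

Let $\ell\ge L$ be the least integer with $2^{-\ell}\le\gamma s_G$. Let $d_g$ be $(1-3\gamma)s_g$ rounded down to a multiple of $2^{-\ell}$. Then

$$(1-4\gamma)s_g\le d_g\le(1-3\gamma)s_g.\tag{9}$$

From now on, an *item of class $g$* has size $d_g$.

**Lemma 3.** *Given a feasible LP solution, the guessed counts extend to counts $k_g$ for all classes so that the resulting items can be packed into every $P_i$ with the following properties.*

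1. *Every bin is filled to at most a fraction $1-\gamma$ of its size.*
2. *The number $k_{igh}$ of class-$g$ items in group $h$ satisfies $k_{igh}s_g\le f_{igh}$.*
3. *The unused masses $w_g=\nu_g-k_gd_g\ge0$ satisfy $\sum_gw_g=O(\sqrt\gamma)$ and $\sum_{g\text{ heavy}}w_g\le5\gamma$.*

*Proof.* We first treat each $P_i$ separately. No medium items are used.

**Heavy items.** Use the packing required by the guess. Property 1 follows from (9). Property 2 follows from $k_gs_g\le\nu_g=f_{ig*}$.

**Tight pairs.** A tight pair has $0\le g-h\le\gamma^{-1}\log(1/\gamma)\le\gamma^{-2}$. Each graph thus has $O(\gamma^{-4})$ arcs. It is acyclic, so its flow decomposes into $O(\gamma^{-4})$ weighted paths. Round each weight down, and assign that many distinct bins to the path. In each such bin, place one item for each labeled arc.

Labeled arcs have length at least $1/\gamma$, so a path contains at most $\gamma C=O(1/\gamma)$ of them. The total size of its items is at most

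$$(1-3\gamma)\gamma^2s_h(C+\gamma C)=(1-3\gamma)(1+\gamma)^2s_h\le(1-\gamma)s_h.$$

This gives property 1. The number of class-$g$ items placed in group $h$ lies between $z_{igh}-O(\gamma^{-5})$ and $z_{igh}$. Property 2 follows from (4).

**Loose pairs.** For each loose pair, insert $\lfloor f_{igh}/s_g\rfloor$ items into group $h$. Visit its bins in order, and give each as many of the remaining items as property 1 permits. Property 2 is preserved.

Each such item is at most a fraction $\gamma$ of every bin in the group. If an item were left over, the total load would exceed $(1-2\gamma)\mu_{ih}$. But property 2, (2), and (9) bound that load by $(1-3\gamma)\mu_{ih}$. Hence all items fit.

**Common counts.** For light $g$, let $k_g$ be the minimum over $i$ of the number of class-$g$ items placed, and remove the surplus from each packing. A class $g$ belongs to $O(\gamma^{-2})$ tight pairs and at most $g+2$ loose pairs. By (2) and (4),

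$$k_g\ge\frac{\nu_g}{(1+\gamma)s_g}-O(\gamma^{-7}+g).$$

With (9), this gives $w_g\le5\gamma\nu_g+O((\gamma^{-7}+g)s_g)$.

The light sizes form a geometric sequence starting at or below $\gamma^9$. Also, $g\le\gamma^{-1}\log(1/s_g)=O(\gamma^{-1}s_g^{-1/2})$. Therefore

$$\sum_{g\text{ light}}s_g=O(\gamma^8),\qquad\sum_{g\text{ light}}gs_g=O(\gamma^{5/2}),$$

and the light classes contribute $O(\gamma)$ to $\sum_gw_g$. By (3) and (9), the medium classes contribute at most $\sqrt\gamma$ and the heavy classes at most $5\gamma$. Nonnegativity of $w_g$ follows from property 2. ∎

Coupling the unused space arbitrarily could cost an amount that grows with $L$ and $m$. The next lemma avoids this.

**Lemma 4.** *The packings in Lemma 3 give permutations $\Psi_i$ whose coupling has entropy at most $\Lambda+O(\sqrt\gamma\log(1/\gamma))$.*

*Proof.* Call the unused part of a bin its *hole*. In each $P_i$, the holes have total size $w=\sum_gw_g$. Split each hole into pieces according to the binary expansion of its size. Arrange all pieces of $P_i$ along $[0,w)$ in nonincreasing order of size. Arrange the items along $[w,1)$ by class, in the same way for every $i$.

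Identify seeds with the cells of length $2^{-\ell}$ in $[0,1)$. Lay out each bin as its items followed by the pieces of its hole. Let $\Psi_i$ translate each item and each piece to its position in its bin. All lengths are multiples of $2^{-\ell}$, so $\Psi_i$ is a permutation of the seeds.

Because the pieces are sorted, a piece of length $2^{-e}$ begins at a multiple of $2^{-e}$. Any two pieces, even for different $i$, are therefore nested or disjoint. Their common refinement has, at each point, the shortest piece containing that point. The tuple of bins is constant on each cell of this refinement and on each item. It suffices to bound the entropy of this partition of $[0,1)$.

Let $R_i(e)$ be the total length of the pieces of $P_i$ shorter than $2^{-e}$. These pieces form a final segment of $[0,w)$. Thus the cells shorter than $2^{-e}$ have total length $\max_iR_i(e)$, and the contribution of $[0,w)$ to the entropy is

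$$\sum_{e\ge0}\max_iR_i(e).\tag{10}$$

Put $\lambda_g=\gamma\min(s_g,\tau)$ and $w_{igh}=f_{igh}-k_{igh}d_g\ge0$. The holes in group $h$ have total size $\sum_gw_{igh}$, and $\sum_hw_{igh}=w_g$. By property 1, every hole in group $h$ has size at least $\lambda_g$ whenever $(g,h)$ is allowed.

A hole of size $x$ contributes at most $x\min(1,2^{-e}/x)$ to $R_i(e)$. Summing within each group, and then over groups, gives

$$R_i(e)\le\sum_gw_g\min(1,2^{-e}/\lambda_g).$$

The right side does not depend on $i$. Since $\sum_{e\ge0}\min(1,2^{-e}/\lambda)\le\log(1/\lambda)+3$ for $0<\lambda\le1$, expression (10) is at most

$$\sum_gw_g\log\frac1{s_g}+w\Big(\log\frac1\gamma+3\Big)+\log\frac1\tau\sum_{g\text{ heavy}}w_g.$$

We have $\log(1/\tau)\le9\gamma^{-1/2}\log(1/\gamma)$. By property 3, the last two terms are $O(\sqrt\gamma\log(1/\gamma))$.

By (9), the items contribute at most $\sum_gk_gd_g\log(1/s_g)+O(\gamma)$. Adding the two contributions and using $k_gd_g+w_g=\nu_g$ proves the lemma. ∎

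*Proof of Theorem 2.* Choose the feasible solution of least value $\Lambda$ over all guesses, and let $H^*$ be the entropy of its coupling. Lemmas 2 and 4 give

$$\Lambda-\log(1+\gamma)\le\mathrm{OPT}(P)\le H^*\le\Lambda+O(\sqrt\gamma\log(1/\gamma)).$$

Take $\gamma=\Theta(\varepsilon^2/\log^2(1/\varepsilon))$ with a sufficiently small constant. Then $H^*\le\mathrm{OPT}(P)+\varepsilon$, and a rational approximation of $\Lambda$ estimates $\mathrm{OPT}(P)$ within $\varepsilon$. Fix $c>0$ so that $c\varepsilon^{19}\le\gamma^9$ for all $\varepsilon\in(0,1/2)$. Under Assumption 2, Lemma 2 shows that the single guess with $\tau=1$ suffices.

**Solving the LPs.** We have $G,\ell=\mathrm{poly}(L,1/\gamma)$, so each LP has bit length $\mathrm{poly}(S,1/\gamma)$. There are $O(\gamma^{-1}\log(1/\tau))$ heavy classes, each with count at most $1/\tau$. The number of candidate count vectors is therefore

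$$2^{O(\gamma^{-2}\log^2(1/\gamma))}=2^{\tilde O(\varepsilon^{-4})}.$$

Each $P_i$ has fewer than $1/\tau$ heavy bins. Process them one at a time, recording which count vectors can be packed so far. This finds all guesses and their packings in time $2^{\tilde O(\varepsilon^{-4})}\mathrm{poly}(S)$.

**Storing the packings.** A *run* is a sequence of consecutive bins with the same size and contents, stored with its length in binary. Initially, each histogram pair is a run, except that heavy bins are stored individually.

Assigning bins to one path splits at most one run. Inserting the items of one loose pair treats every run uniformly except for the run in which the supply ends, which splits into at most three. Removing the surplus of one class in bin order behaves in the same way. The number of runs is thus at most $1/\tau+\mathrm{poly}(S,1/\gamma)$, and each operation takes time polynomial in this number, $S$, and $1/\gamma$.

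**Evaluating the permutations.** Number the items of each class by run, bin, and position. Number the pieces of each length in the same way. Store prefix sums of these counts over the runs, together with the starting positions of the runs, classes, and piece lengths. Binary search and division with remainder then convert between an object's number and its position in a bin. This evaluates $\Psi_i$ and $\Psi_i^{-1}$ in time $\mathrm{poly}(S,1/\varepsilon)$, because $\log(1/\tau)=\mathrm{poly}(1/\varepsilon)$. ∎

### B.4 Proof of Theorem 3

**Lemma 5.** *For any pairs $(A_i,Y_i)$ with $A_i\sim P_i$ and $Y_i\sim p_i$,*

$$\mathrm{OPT}(P)\le\mathrm{OPT}(p)+\sum_iH(A_i\mid Y_i).$$

*Proof.* Draw $(Y_i)_i$ from an optimal coupling. Then draw the $A_i$ independently from their conditional laws given $Y_i$. The $A_i$ form a coupling of the $P_i$, and $H((A_i)_i)\le H((Y_i)_i)+\sum_iH(A_i\mid Y_i)$. ∎

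*Proof of Theorem 3.* Apply Theorem 1 to each $p_i$, with $\eta=\varepsilon/(4m)$ and failure probability $\delta/m$, to obtain $P_i$ and $\Phi_i$. Apply Theorem 2 to the $P_i$, with error $\varepsilon/2$, to obtain $\Psi_i$ and an estimate $\hat H$. Extend all permutations to a common seed length by leaving trailing bits unchanged, and set $\sigma_i=\Phi_i\circ\Psi_i$.

Theorem 2 makes no queries, so the stated time and query bounds follow. Exactness and sampling follow from Proposition 2. Theorem 1 never increases the largest atom, so Assumption 2 passes to the histograms. We divide $c$ by $2^{19}$ to account for the error $\varepsilon/2$.

With probability at least $1-\delta$, all applications of Theorem 1 succeed. Put $A_i=A_{P_i}(\overline{\Psi_i(U)})$. Since $\Psi_i(U)$ is uniform, both $H(A_i\mid Y_i)$ and $H(Y_i\mid A_i)$ are at most $\eta$. Lemma 5, applied in both directions, gives $|\mathrm{OPT}(P)-\mathrm{OPT}(p)|\le\varepsilon/4$. This proves the bound on $\hat H$. Finally,

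$$H((Y_i)_i)\le H((A_i)_i)+m\eta\le\mathrm{OPT}(P)+\frac{3\varepsilon}4\le\mathrm{OPT}(p)+\varepsilon.\qquad∎$$

### B.5 Proofs of Proposition 3 and Corollary 1

*Proof of Proposition 3.* (1) Let $p_1$ be a point mass, so that $\mathrm{OPT}(p)=H(p_0)$. Run the algorithm with $p_0$ uniform on $\{0,1\}^n$. Now change $p_0$ to output $0$ with certainty at every prefix that was not queried. The new prefix tree has at most $q$ branching nodes, so the new entropy is at most $\log(q+1)$. The algorithm returns the same answer on both instances, whose optima differ by at least $n-\log(q+1)$.

(2) In 3-Partition, we are given $3t$ integers $a_j\in(R/4,R/2)$ with sum $tR$, and must decide whether they split into $t$ sets of sum $R$. This is NP-complete even when $R$ is polynomially bounded in $t$ (Garey and Johnson, 1979). Take $n=1$, let $p_0(j)=a_j/(tR)$, and let $p_1$ be uniform on $t$ symbols.

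For a yes-instance, $\mathrm{OPT}(p)=H(p_0)$. For a no-instance, no function $F(Y_0)$ has law $p_1$. All its probabilities are multiples of $1/(tR)$, so $\mathbb P(Y_1\ne F(Y_0))\ge1/(tR)$ in every coupling. The entropy of a distribution is at least one minus its largest probability. Taking $F$ to be the conditional mode gives $H(Y_1\mid Y_0)\ge1/(tR)$, and hence $\mathrm{OPT}(p)\ge H(p_0)+1/(tR)$.

Round both distributions to multiples of $2^{-B}$, preserving total mass. Each moves by at most $3t2^{-B}$ in total variation. Apply Lemma 5 and Fano's inequality to maximal couplings of the original and rounded distributions. For some $B=O(\log(tR))$, the optimum changes by at most $1/(8tR)$. An estimate with $\varepsilon=1/(8tR)$ and $\delta=1/3$ then decides the instance. ∎

*Proof of Corollary 1.* The encoder samples $Y_1$ given $Y_0$. The decoder samples a message from the conditional law of $Y_0$ given $Y_1$. Their running times and perfect security follow from Theorem 3(2).

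The throughput claim follows from Theorem 3(3) and the identity $I(Y_0;Y_1)=H(p_0)+H(p_1)-H(Y_0,Y_1)$. If some perfectly secure encoder permits error-free decoding, then $\mathrm{OPT}(p)=H(p_1)$, so our coupling $\pi$ has $H(Y_0\mid Y_1)\le\varepsilon$. By Jensen's inequality, the decoder succeeds with probability

$$\mathbb E\,\pi(Y_0\mid Y_1)\ge2^{-H(Y_0\mid Y_1)}\ge1-\varepsilon.\qquad∎$$
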